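# THE EXACT BAHADUR EFFICIENCY OF STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean of a Robbins–Monro (RM) process with steps $Dn^{-\alpha}$, $1/2<\alpha<1$, has the same normal limit as the M-estimator that could be computed if every observation were a noisy copy of the whole regression function. By that standard, nothing is lost by observing the function at one point at a time. This paper finds exactly what is lost when estimators are compared by the exponential rates of their error probabilities.

For a root in $\mathbb R^d$, under the classical stability condition and sub-Gaussian errors, the largest fraction of the M-estimator's exponent that can be guaranteed in all directions is $1/(d+1)$. No sequential design and no estimator can do better, even for smooth gradient fields with normal errors. The bound is attained by the Tukey median of a slowly convergent RM process, supplemented in the general multivariate case by a safeguard that acts only finitely often. The efficient normal limit can be kept at the same time.

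For increasing regression functions of one variable, the local and the worst-case efficiency of any procedure add up to at most 1. Trimmed means of the RM process attain this frontier. The median is minimax, and the arithmetic mean has worst-case efficiency zero.

## 1. INTRODUCTION.

In the problem of Robbins and Monro (1951), an experiment run at a level $x\in\mathbb R^d$ returns a response with unknown mean $M(x)$, and the object is to locate the root $\theta$ of $M$. Their recursion is

$$X_{n+1}=X_n-a_nY_n, \tag{1}$$

where $Y_n$ is the response at $X_n$. Ruppert (1988) and Polyak (1990) found that if $a_n=Dn^{-\alpha}$ with $1/2<\alpha<1$, then the mean $\bar X_n$ of the design points is asymptotically efficient for every $D>0$. Polyak and Juditsky (1992) give the multivariate theory.

Ruppert had a further reason for taking $\alpha<1$. In a dosage problem the serious event is an error of fixed size. Using simulations and the bounds of Komlós and Révész (1972) and Berger (1978), he argued that slowly decreasing steps make this event rarer. For this criterion he had no efficiency theorem.

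The natural form for such a theorem is that of Bahadur (1960). Let $H$ be a half-space not containing $\theta$. The M-estimator falls in $H$ with probability at most $\exp\{-nJ(H)+o(n)\}$, where for normal errors

$$J(H)=\inf_{x\in H}|M(x)|^2/(2\sigma^2).$$

Considering all $H$ means considering all linear functions of $\theta$, just as when covariance matrices are compared. What fraction of $J(H)$ can a sequential procedure guarantee, knowing neither $M$ nor $H$?

Large deviations of the last iterate have been studied by Woodroofe (1972) and Bajović, Jakovetić and Kar (2022), among others. Van Parys (2026) optimizes the failure exponent of a subgradient method. Closer to our question, Kim, Ahn and Min (2025) attain the optimal exponent for small errors when a binary response curve is known up to location. For unknown monotone means on finitely many levels, Cheshire, Ménard and Carpentier (2021) determine the best exponent to within a factor of 48. In bandit problems it is known that exponents which are attainable one at a time need not be attainable together (Carpentier and Locatelli (2016), Degenne (2023)). I know of no earlier exact answer for root finding with unknown $M$, even for $d=1$.

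Here the answer is shown to be $1/(d+1)$. The impossibility half covers every sequential design and every estimator. The attainability half uses Ruppert's step sizes, but replaces the mean of the design points by their Tukey median. For $d=1$ we also find the exact trade-off between efficiency for small errors and efficiency in the worst case.

Several ideas in the proofs come from elsewhere. The bound on occupation times follows the pattern of Donsker and Varadhan (1975). The safeguard adapts the defensive forecasting of Vovk, Takemura and Shafer (2005). The impossibility proof uses a version of the stretched diagonal of Bukh, Matoušek and Nivasch (2011). It also degrades a level gradually as that level is sampled, an idea from the bandit lower bound of Gong and Sellke (2023). Taking medians to raise confidence is an old device (Nemirovsky and Yudin (1983)), though it is usually applied to independent runs.

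Section 2 gives the assumptions and defines the procedures. The theorems are stated in section 3, illustrated in section 4, and proved in section 5. Section 6 discusses their scope.

## 2. NOTATION, DEFINITIONS, AND ASSUMPTIONS.

A *model* $F$ is a measurable family $\{F_x:x\in\mathbb R^d\}$ of distributions on $\mathbb R^d$ with means $M(x)$. Given the past and $X_i$, the response $Y_i$ has distribution $F_{X_i}$, and $\epsilon_i=Y_i-M(X_i)$. We write $\nu_n(A)$ for the fraction of $X_1,\dots,X_n$ lying in $A$. Half-spaces are closed. Throughout, $a_n=Dn^{-\alpha}$ with $D>0$ and $1/2<\alpha<1$, and $C$ is a constant that may change from line to line. Equation (1) of item 2.1 is cited elsewhere as (2.1.1).

**ASSUMPTION 2.1:** For some $\theta$ and positive $\mu$ and $K$, and for all $x$,

$$(x-\theta)\cdot M(x)\ge\mu|x-\theta|^2,\qquad |M(x)|\le K|x-\theta|. \tag{1}$$

**ASSUMPTION 2.2:** The function $\Lambda(x,t)=\log\int e^{-t\cdot y}\,dF_x(y)$ is continuous in $x$ for each $t$, and for some $\sigma>0$,

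$$\Lambda(x,t)\le -t\cdot M(x)+\sigma^2|t|^2/2\quad\text{for all }x,t.$$

**DEFINITIONS 2.3:** Let

$$J(x)=\sup_t\{-\Lambda(x,t)\},\qquad J(A)=\inf_{x\in A}J(x).$$

Under 2.1 and 2.2, $J$ is lower semicontinuous and

$$J(x)\ge\mu^2|x-\theta|^2/(2\sigma^2). \tag{1}$$

A model satisfying 2.1 and 2.2 is *normal* if $F_x=N(M(x),\sigma^2I)$. Then $J=|M|^2/(2\sigma^2)$. A *gradient model* is a normal model with $M=\nabla f$ for an infinitely differentiable $f$. A *monotone model* is a gradient model with $d=1$ and $\dot M$ bounded away from $0$ and $\infty$.

**DEFINITIONS 2.4:** A *procedure* chooses $X_1,\dots,X_n$ sequentially and then reports an estimate $\tilde\theta_n$. All its rules may be randomized and may depend on $n$. For a half-space $H$ with $\theta\notin H$ and $J(H)<\infty$, its *efficiency* is

$$e(F,H)=\frac{1}{J(H)}\liminf_{n\to\infty}\Big\{-\frac1n\log P_F(\tilde\theta_n\in H)\Big\}.$$

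Its *worst-case efficiency* $e(\mathcal C)$ on a class of models is the infimum over $F\in\mathcal C$ and all such $H$. For $d=1$, its *local efficiency* $e_0(F)$ is the lower limit of $e(F,H)$ as the endpoint of $H$ tends to $\theta$.

**REMARKS 2.5:** Conditions like 2.1 go back to Chung (1954) and Sacks (1958). The number $J(x)$ is Cramér's exponent for the event that the mean of $n$ responses at $x$ is near zero.

In a normal model, suppose that each observation revealed the entire function $M(\cdot)+\epsilon_i$. The M-estimator solves $M(x)+\bar\epsilon_n=0$. It lies in $H$ only if $|\bar\epsilon_n|\ge\inf_H|M|$, so its efficiency is at least 1.

If $M$ is also strongly monotone and Lipschitz, then $J(H)$ is Bahadur's bound: a procedure consistent at all the models $M(\cdot)-M(z)$ has $e(F,H)\le1$. To see this, apply Lemma 5.4 with responses from $M(\cdot)-M(z)$, for $z$ interior to $H$.

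**DEFINITIONS 2.6:** The *RM process* is (1.1) with $X_1$ constant. To define its guarded version, put $\iota(x)=x/(1+|x|)$ and $\Gamma(x,z)=\exp\{\iota(x)\cdot\iota(z)\}$, and let

$$S_n(x)=\sum_{i\le n}\Gamma(x,X_i)Y_i,\qquad \|S_n\|^2=\sum_{i,j\le n}\Gamma(X_i,X_j)\,Y_i\cdot Y_j .$$

Fix $\gamma$ with $(1+\alpha)/2<\gamma<1$. Step $n$ of the *guarded RM process* is *ordinary* if $\|S_{n-1}\|\le n^\gamma$. In that case $X_n$ is the next point of an RM process $Z_1,Z_2,\dots$ that is run on the ordinary steps alone. Otherwise the step is *corrective*, and $X_n$ is the lexicographically smallest solution of

$$x=-a_nS_{n-1}(x). \tag{1}$$

The right side is bounded and continuous, so a solution exists by Brouwer's theorem.

**ASSUMPTION 2.7:** One of the following holds:

(a) the design is the RM process and $d=1$;

(b) the design is the RM process and $F$ is a gradient model;

(c) the design is the guarded RM process.

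In cases (a) and (b), put $Z_n=X_n$.

**DEFINITIONS 2.8:** By the centerpoint theorem of Rado (1946), there is a point $T_n$ such that

$$\nu_n(H)\ge1/(d+1)\quad\text{for every half-space }H\ni T_n. \tag{1}$$

Any measurable choice will do. One example is a median in the sense of Tukey (1975), which for $d=1$ is an ordinary median. Let $\hat\theta_n=\bar X_n$ if $|\bar X_n-T_n|\le1/\log(n+1)$, and let $\hat\theta_n=T_n$ otherwise.

## 3. MAIN RESULTS.

**THEOREM 3.1:** Assume 2.1, 2.2, and 2.7. Let $V$ be bounded and upper semicontinuous, with $0\le V\le J$. Then for every $v>0$,

$$\limsup_{n\to\infty}\frac1n\log P\Big(\sum_{i\le n}V(X_i)\ge nv\Big)\le-v. \tag{1}$$

In particular, for closed $A$ and $0<\rho\le1$,

$$\limsup_{n\to\infty}\frac1n\log P\big(\nu_n(A)\ge\rho\big)\le-\rho J(A). \tag{2}$$

**THEOREM 3.2:** Assume 2.1, 2.2, and 2.7. Let $A$ be a closed set that is a union of half-spaces, for example a half-space or $\{x:|x-\theta|\ge c\}$. Then

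$$\limsup_{n\to\infty}\frac1n\log P(\hat\theta_n\in A)\le-\frac{J(A)}{d+1}, \tag{1}$$

and the same is true of $T_n$. The guarded process makes only finitely many corrective steps, with probability 1. In all three cases,

$$n^{1/2}(\hat\theta_n-\bar Z_n)\to0\quad\text{in probability.} \tag{2}$$

**THEOREM 3.3:** For every $d\ge1$ and $\eta>0$ there is a finite class $\mathcal C$ of gradient models, all with $\sigma=1$, on which every procedure has

$$e(\mathcal C)\le\frac1{d+1}+\eta .$$

Theorems 3.2 and 3.3 together give the main conclusion.

**COROLLARY 3.4:** Let $\mathcal C$ be any class of models satisfying 2.1 and 2.2 that contains the gradient models with $\sigma=1$. Then

$$\max_{\text{procedures}}e(\mathcal C)=\frac1{d+1}.$$

**THEOREM 3.5:** Let $d=1$, let $\mathcal M$ be the class of monotone models, and let $F^\theta$ be the straight-line model $F_x=N(x-\theta,1)$.

(i) Every procedure satisfies

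$$\inf_\theta e_0(F^\theta)+e(\mathcal M)\le1. \tag{1}$$

(ii) Assume 2.1 and 2.2. Let $q_n$ be the quantile function of the first $n$ points of the RM process. For $0<\kappa<1/2$ define the trimmed mean

$$T_n^\kappa=\frac1{1-2\kappa}\int_\kappa^{1-\kappa}q_n(u)\,du,$$

and let $T_n^{1/2}=q_n(1/2)$. For $0<\kappa\le 1/2$, this estimator has $e(F,H)\ge\kappa$ for all $H$. If $J(x)\sim\beta(x-\theta)^2$ as $x\to\theta$ for some $\beta>0$, then it also has $e_0(F)\ge1-\kappa$.

**DISCUSSION 3.6:** By (3.2.2), $\hat\theta_n$ has the efficient normal limit whenever the averaged RM process does. It needs no knowledge of $\mu$, $K$, $\sigma$, or the error distribution.

Straight lines are monotone models, so the second term of (3.5.1) cannot exceed the first. Hence $e(\mathcal M)\le1/2$, and the optimal pairs of efficiencies are exactly $(1-\kappa,\kappa)$, $0\le\kappa\le1/2$. The endpoint $\kappa=0$ belongs to $\bar X_n$. Indeed, under $F^\theta$ the variable $\bar X_n$ is exactly normal, and $n^{1/2}(\bar X_n-\theta)$ converges in distribution to $N(0,1)$ by Ruppert (1988, Corollary 3.4). Thus $e_0(F^\theta)=1$, and (3.5.1) forces $e(\mathcal M)=0$.

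Bound (3.1.2) concerns the levels actually administered, which were Ruppert's concern in the dosage problem. For monotone models it cannot be improved. Consider any design that, in every monotone model, puts a fraction tending to 1 of its points in each neighborhood of the root. For $\rho<\rho'<1$ and $z$ interior to $H$, apply Lemma 5.4 with responses from $M(\cdot)-M(z)$ for $[\rho'n]$ steps and from $M$ afterwards. Letting $\rho'\downarrow\rho$ and optimizing over $z$ gives

$$P(\nu_n(H)\ge\rho)\ge\exp\{-n\rho J(H)+o(n)\}.$$

So the slow RM process has the best possible exponent for overdosing a fraction $\rho$ of the subjects, for all $M$, $H$, and $\rho<1$ at once.

If only $G\theta$ is wanted, where $G$ is a $p\times d$ matrix of rank $p$, the constant becomes $1/(p+1)$, relative to $J(G^{-1}H)$. It is attained by a centerpoint of the $GX_i$, by (3.1.2). For the converse, rotate so that $G$ involves only the first $p$ coordinates. Then extend the $p$-dimensional models of Theorem 3.3 by $M_j(x)=x_j$ for $j>p$.

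## 4. EXAMPLES.

A bounded regression function violates 2.1, but this is easily repaired when $d=1$ and $\theta$ is known to lie in $[-B,B]$. When the process calls for level $x$, run the experiment at the nearest point $x^*$ of the interval, and add $x-x^*$ to the response. Both examples use this device.

**Quantal responses.** Let a subject respond to dose $x$ with probability $G(x)$, where $\dot G$ is bounded away from $0$ and $\infty$ on $[-B,B]$. Let $G(\theta)=p$, and let $Y$ be the response indicator minus $p$. For $\theta<x\le B$,

$$J([x,\infty))=p\log\frac p{G(x)}+(1-p)\log\frac{1-p}{1-G(x)} .$$

This is the exponent of the sample $p$-quantile of directly observed tolerances. By Theorem 3.2, the median of an RM process based on $2n$ binary responses has at least the exponent of the sample quantile of $n$ tolerances, for every such $G$ and $x$.

**A logistic regression function.** Ruppert's simulation used $M(x)=\frac32\tanh(x/6)$ with normal errors and $\sigma=1/4$. Here $J(x)=18\tanh^2(x/6)$ on $[-B,B]$. For $0<c<B$, the median exceeds $c$ with exponent at least $9\tanh^2(c/6)$, however large $B$ is.

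The exponent of the mean is at most $18c/B$. To see this, take $c/B<\rho<1$ and subtract $M(B)$ from the first $[\rho n]$ responses. Divide (5.3.1) by $a_i$ and sum over each of the two phases, with roots $B$ and $0$. This shows that $\bar X_n\to\rho B$ in probability. Lemma 5.4 then bounds the exponent by $\rho J(B)<18\rho$.

## 5. PROOFS AND TECHNICAL COMPLEMENTS.

**Lemma 5.1:** Assume 2.1. Fix $L$, and let $E_n=\{\sum_{i\le n}|\epsilon_i|^2\le Ln\}$. Let $\lambda$ be a smooth vector field with compact support. Suppose that either the design is the guarded RM process, or it is the RM process and $\lambda=\nabla\phi$ with $\phi$ bounded. Then, uniformly on $E_n$,

$$\sum_{i\le n}|X_i|=O(n),\qquad \sum_{i\le n}\lambda(X_i)\cdot Y_i=o(n). \tag{1}$$

**Proof:** Consider first the RM process, and let $u_i=|X_i-\theta|^2$. Expand the square in (1.1), and use (2.1.1) together with $2|(X_i-\theta)\cdot\epsilon_i|\le\mu u_i/2+2|\epsilon_i|^2/\mu$. For $i$ at least some constant $i_0$, this gives

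$$u_{i+1}\le(1-\mu a_i)u_i+Ca_i|\epsilon_i|^2 .$$

Since $\alpha<1$, we may also suppose that $a_i^{-1}-a_{i-1}^{-1}\le\mu/2$ for $i>i_0$. Dividing by $a_i$ and summing by parts,

$$\frac\mu2\sum_{i=i_0}^nu_i\le \frac{u_{i_0}}{a_{i_0}}+C\sum_{i\le n}|\epsilon_i|^2 .$$

For $i\le i_0$, linear growth of $M$ gives $u_i\le C(1+\sum_{j<i}|\epsilon_j|^2)$. Therefore, for every $n$,

$$\sum_{i\le n}\big(u_i+|Y_i|^2\big)\le C\Big(1+\sum_{i\le n}|\epsilon_i|^2\Big), \tag{2}$$

which implies the first part of (1).

Because $\lambda$ is bounded and Lipschitz,

$$|\phi(X_{i+1})-\phi(X_i)+a_i\lambda(X_i)\cdot Y_i|\le C\min\{a_i|Y_i|,\,a_i^2|Y_i|^2\}\le C(a_i|Y_i|)^{3/2}.$$

Divide by $a_i$, sum by parts, and apply Hölder's inequality and (2). On $E_n$,

$$\Big|\sum_{i\le n}\lambda(X_i)\cdot Y_i\Big|\le\frac{2\sup|\phi|}{a_n}+C\Big(\sum_{i\le n} a_i^2\Big)^{1/4}\Big(\sum_{i\le n}|Y_i|^2\Big)^{3/4}=o(n).$$

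Now consider the guarded process. Expanding the exponential in $\Gamma$ gives

$$\|S_n\|^2=\sum_{\mathbf m}\frac1{\mathbf m!}\Big|\sum_{i\le n}\iota(X_i)^{\mathbf m}Y_i\Big|^2, \tag{3}$$

where $\mathbf m$ runs over multi-indices. Thus $\|\cdot\|$ is a Hilbert norm. Since $\Gamma(x,x)<4$, we have $|S_i(x)|\le2\|S_i\|$, $\|S_i\|\le\|S_{i-1}\|+2|Y_i|$, and

$$\|S_i\|^2\le\|S_{i-1}\|^2+2S_{i-1}(X_i)\cdot Y_i+4|Y_i|^2. \tag{4}$$

By (2.1.1),

$$X_i\cdot Y_i\ge\mu|X_i|^2/2-C(1+|\epsilon_i|^2),\qquad |Y_i|^2\le C(1+|X_i|^2+|\epsilon_i|^2).$$

At a corrective step $S_{i-1}(X_i)=-X_i/a_i$. So there is a constant $i_1$ such that, at corrective steps $i>i_1$,

$$\|S_i\|^2\le\|S_{i-1}\|^2+C(1+|\epsilon_i|^2)/a_i. \tag{5}$$

Work on $E_n$. Inequality (2), applied to the ordinary steps, shows that their responses are $O(n^{1/2})$. Hence $\|S_i\|=O(n^\gamma)$ after every ordinary step $i\le n$. Also $\|S_i\|=O(n^{1/2})$ for $i\le i_1$, by induction, since $|X_i|\le2D\|S_{i-1}\|$ at corrective steps. Summing (5) from the last index that is ordinary or at most $i_1$, we obtain

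$$\|S_n\|^2=O(n^{2\gamma}+n^{1+\alpha})=o(n^2).$$

By (3), $\sum_{i\le n}\Pi(\iota(X_i))\cdot Y_i=o(n)$ for every polynomial map $\Pi$. Take $\Pi$ to be the identity. Since $\iota(x)\cdot M(x)\ge\mu|x|/2-C$ and $\sum|\epsilon_i|\le nL^{1/2}$, it follows that $\sum|X_i|=O(n)$, and hence $\sum|Y_i|=O(n)$.

Finally, $\lambda\circ\iota^{-1}$ extends continuously to the closed unit ball, where it is a uniform limit of polynomial maps. Together with $\sum|Y_i|=O(n)$, this proves the second part of (1). □

**5.2 Proof of Theorem 3.1:** Integrating the bound in 2.2 against a normal density in $t$ shows that the conditional mean of $\exp\{|\epsilon_i|^2/(4\sigma^2)\}$ is at most $2^{d/2}$. We can therefore fix $L$ so that $P(E_n^c)\le e^{-nv}$. Let $\eta>0$. By (5.1.1) there is an $r$ such that, on $E_n$,

$$\sum_{i\le n}V(X_i)1\{|X_i|>r\}\le\eta n.$$

We construct a field $\lambda$ to which Lemma 5.1 applies and which satisfies

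$$-\Lambda(x,\lambda(x))\ge V(x)1\{|x|\le r\}-\eta\quad\text{for all }x. \tag{1}$$

For each $z$ choose $t_z$ with $-\Lambda(z,t_z)>V(z)-\eta$. By semicontinuity, the inequality holds with the same $t_z$ on a bounded neighborhood of $z$. Cover $\{|x|\le r\}$ by finitely many of these neighborhoods. Take smooth $\chi_j\ge0$ supported in them, with sum at most 1 everywhere and equal to 1 on the ball. Since $-\Lambda(x,\cdot)$ is concave and vanishes at 0, the field $\lambda=\sum\chi_jt_{z_j}$ satisfies (1). This serves in case 2.7(c). It also serves in case (a), since for $d=1$ it is the derivative of a bounded function.

In case (b), $f(x)\to\infty$ as $|x|\to\infty$, by (2.1.1). Take $\lambda=\chi(f)\nabla f/\sigma^2$, where $\chi$ is smooth, takes values in $[0,1]$, equals 1 on $f(\{|x|\le r\})$, and vanishes for large arguments. This field has compact support and is the gradient of a bounded function. It satisfies (1) because $-\Lambda(x,\lambda(x))=\{2\chi(f)-\chi(f)^2\}J(x)$.

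The variable

$$W_n=\exp\Big\{-\sum_{i\le n}\lambda(X_i)\cdot Y_i-\sum_{i\le n}\Lambda(X_i,\lambda(X_i))\Big\}$$

has mean 1. On $E_n\cap\{\sum V(X_i)\ge nv\}$, (1) and Lemma 5.1 give $\log W_n\ge n(v-2\eta)-o(n)$. Markov's inequality proves (3.1.1), since $\eta$ is arbitrary. For (3.1.2), take $V=b1_A$ and let $b\uparrow J(A)$. □

**5.3 Proof of Theorem 3.2:** Let $A^\eta$ be the closed $\eta$-neighborhood of $A$. It is again a union of half-spaces. For large $n$, either of $\hat\theta_n\in A$ and $T_n\in A$ implies $T_n\in A^\eta$, and hence $\nu_n(A^\eta)\ge1/(d+1)$. The level sets of $J$ are compact, so $J(A^\eta)\to J(A)$ as $\eta\to0$. Thus (3.2.1) follows from (3.1.2).

For the remaining claims, we may generate the infinite RM process $\{Z_i\}$ in advance and read from it at the ordinary steps. For large $i$,

$$E|Z_{i+1}-\theta|^2\le(1-\mu a_i)E|Z_i-\theta|^2+Ca_i^2, \tag{1}$$

and the same inequality holds conditionally on the past. Since $a_i-a_{i+1}=o(a_i^2)$, induction gives $E|Z_i-\theta|^2=O(a_i)$.

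We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $E(U_{n+1}\mid\mathcal F_n)\le U_n-b_n+\zeta_n$, and $\sum\zeta_n<\infty$ a.s., then a.s. $U_n$ converges and $\sum b_n<\infty$. Applied to the conditional form of (1), it gives $Z_i\to\theta$ a.s.

For the guarded process, let $U_n=\|S_n\|^2/n^{2\gamma}$. By (5.1.4), (5.1.5), and $2\gamma>1$, for large $n$,

$$E(U_n\mid\mathcal F_{n-1})\le(1-1/n)U_{n-1}+Cn^{\alpha-2\gamma}+C\big\{n^{-\gamma}|X_n-\theta|+n^{-2\gamma}|X_n-\theta|^2\big\}1\{n\text{ ordinary}\}.$$

The $j$th ordinary step occurs no earlier than time $j$. So the last terms sum to at most $C\sum_j(j^{-\gamma}|Z_j-\theta|+j^{-2\gamma}|Z_j-\theta|^2)$, which has finite mean because $\gamma+\alpha/2>1$. Also $2\gamma-\alpha>1$. Hence $U_n$ converges and $\sum U_{n-1}/n<\infty$, so $U_n\to0$ a.s. It follows that all but finitely many steps are ordinary, and $n(\bar X_n-\bar Z_n)$ is a.s. bounded.

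If $T_n\ne\theta$, apply (2.8.1) to $\{x:(x-T_n)\cdot(T_n-\theta)\ge0\}$. At least $n/(d+1)$ design points are as far from $\theta$ as $T_n$ is. Therefore

$$|T_n-\bar X_n|\le\frac{d+2}n\sum_{i\le n}|X_i-\theta|=O_P(n^{-\alpha/2}).$$

Thus $P(\hat\theta_n=\bar X_n)\to1$, which proves (3.2.2). □

The impossibility proofs use the following form of the usual change of measure.

**Lemma 5.4:** Fix a procedure and $n$. Let $Q$ be the law obtained by giving it the responses $Y_k=m_k+\sigma\xi_k$, where $m_k$ is determined by $X_k$ and the past, and the $\xi_k$ are independent $N(0,I)$. Let $F$ be a normal model, and put $\Delta_k=(M(X_k)-m_k)/\sigma$. If $Q(E)\ge\pi>0$ and $\sum_{k\le n}|\Delta_k|^2\le nb$ on $E$, then

$$P_F(E)\ge(\pi/2)\exp\{-nb/2-(2nb/\pi)^{1/2}\}.$$

**Proof:** We have $\log(dP_F/dQ)=\sum\Delta_k\cdot\xi_k-\frac12\sum|\Delta_k|^2$. On $E$, the first sum equals $\sum_k\Delta_k\cdot\xi_k\,1\{\sum_{j\le k}|\Delta_j|^2\le nb\}$. Under $Q$ this has mean 0 and variance at most $nb$. By Chebyshev's inequality, it is below $-(2nb/\pi)^{1/2}$ with probability at most $\pi/2$. Integrate the likelihood ratio over the rest of $E$. □

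The next lemma gives a curve that can be cut into $d+1$ nearly disjoint pieces by half-spaces containing any given point. For an integer $N\ge8$ and $0\le t\le N$, define

$$g_1(t)=t,\qquad g_{j+1}(t)=\{g_j(N)+3\}^t,$$

$$\mathcal T=\{x\in\mathbb R^d:\ 0\le x_1\le N,\ |x_j-g_j(x_1)|\le1\text{ for }2\le j\le d\}.$$

Call $0,1,\dots,N$ *nodes*, and call a nonempty set of consecutive nodes a *block*. A block $I$ *covers* a half-space $H$ if $\min I\le x_1\le\max I$ for all $x\in H\cap\mathcal T$.

**Lemma 5.5:** There is a finite family $\mathcal H$ of half-spaces such that, for every $q\in\mathbb R^d$, one of the following holds.

(a) Some $H\in\mathcal H$ contains $q$ and is covered by a block of at most nine nodes.

(b) There are nodes $0=k_0<k_1<\dots<k_{d+1}=N$, with gaps of at least 6, and $H_0,\dots,H_d\in\mathcal H$, all containing $q$, such that $H_j$ is covered by the block $I_j$ of nodes in $[k_j-1,k_{j+1}+2]$.

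**Proof:** If $q_j\le g_j(0)$ for some $j$, use $\{x_j\le g_j(0)\}$, which is covered by $\{0,1\}$. If $q_j\ge g_j(N)$, use $\{x_j\ge g_j(N)\}$, which is covered by $\{N-1,N\}$.

Otherwise choose nodes $k_j<N$ with $g_j(k_j)\le q_j\le g_j(k_j+1)$, for $1\le j\le d$. Put $k_0=0$, $k_{d+1}=N$, and

$$H_0=\{x_1\le k_1+1\},\qquad H_d=\{x_d\ge g_d(k_d)\},$$

$$H_j=\big\{x_{j+1}\le g_{j+1}(k_{j+1}+1)\,(x_j-g_j(k_j)+1)\big\},\qquad 1\le j<d.$$

Each of these contains $q$, and only finitely many half-spaces arise as $q$ varies.

Let $x\in H_j\cap\mathcal T$ and $t=x_1$. All coordinates are nonnegative on $\mathcal T$, so $x_j\ge g_j(k_j)-1$ if $j\ge1$. For $j=1$ this says $t\ge k_1-1$. For $j\ge2$ it gives $g_j(t)\ge g_j(k_j)-2$, and again $t\ge k_j-1$.

In the other direction, for $1\le j<d$,

$$g_{j+1}(t)\le x_{j+1}+1\le g_{j+1}(k_{j+1}+1)\{g_j(N)+3\},$$

so $t\le k_{j+1}+2$. This inequality is immediate for $j=0$ and $j=d$.

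Thus $k_j-1\le t\le k_{j+1}+2$ in every case. If $k_{j+1}-k_j\le5$ for some $j$, then (a) holds. Otherwise (b) holds. □

**5.6 Proof of Theorem 3.3:** The models will be gradients of a narrow valley that follows the curve above. We give the procedure artificial responses that depend on how often it has sampled each part of the valley. Whatever it reports, those responses turn out to be close to a genuine model in which the report is badly wrong.

Fix an integer $\ell\ge2$, and let $N=(20d+1)2^{\ell2^{\ell-1}}$.

*The models.* Let $\psi$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, with $\dot\psi>0$ on $(0,1)$. The functions

$$\chi_0(t)=1-\psi(t),\qquad\chi_i(t)=\psi(t-i+1)-\psi(t-i)\ \ (0<i<N),\qquad\chi_N(t)=\psi(t-N+1)$$

are nonnegative and sum to 1. For $c=(c_0,\dots,c_N)$, put

$$h_c(t)=t\psi(-t)+(t-N)\psi(t-N)+\sum_ic_i\chi_i(t).$$

Between adjacent nodes, $h_c(t)=c_i+(c_{i+1}-c_i)\psi(t-i)$.

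Call $c$ *admissible* if $c_0=-\ell$, $c_N=\ell$, each $|c_i|$ belongs to $\{1/\ell,2/\ell,\dots,1\}\cup\{\ell\}$, and the signs change exactly once. Then $h_c$ has a single zero $t_c$, that zero is simple, and $h_c(t)/t\to1$ as $|t|\to\infty$. There are finitely many admissible $c$. So there are positive $\mu_0$ and $K_0$ with $\mu_0\le h_c(t)/(t-t_c)\le K_0$ for all of them.

Extend $g=(g_2,\dots,g_d)$ to a smooth function on $\mathbb R$ with bounded derivative, say $|\dot g|\le B$. Choose $\delta>0$ so small that $\ell\delta B\le1/\ell$ and $4\ell\delta B^2\le\mu_0$. Write $t=x_1$ and $w=(x_2,\dots,x_d)/\delta-g(t)$. When $d=1$, all terms involving $w$ are absent. Define

$$f_c(x)=\int_0^th_c+\frac{\ell\delta}2|w|^2,\qquad M_c(x)=\nabla f_c(x)=\big(h_c(t)-\ell\delta\,w\cdot\dot g(t),\ \ell w\big).$$

For admissible $c$ the root is $\theta_c=(t_c,\delta g(t_c))$, and

$$\begin{aligned}(x-\theta_c)\cdot M_c(x)&=(t-t_c)h_c(t)+\ell\delta\,w\cdot\{w+g(t)-g(t_c)-(t-t_c)\dot g(t)\}\\&\ge(\mu_0-2\ell\delta B^2)(t-t_c)^2+\ell\delta|w|^2/2 .\end{aligned}$$

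The quantity $|t-t_c|+|w|$ lies between two positive multiples of $|x-\theta_c|$. Hence both parts of (2.1.1) hold. Let $\mathcal C$ consist of these gradient models, with $\sigma=1$.

For $H\in\mathcal H$, let $H^*=\{x:(x_1,x_2/\delta,\dots,x_d/\delta)\in H\}$. Let $m\in\{1,\ell\}$ and let $c$ be admissible. Suppose that a block $I$ covers $H$, and that the $c_i$ with $i\in I$ have a common sign and modulus at least $m$. Then

$$|M_c|\ge m-1/\ell\quad\text{on }H^*. \tag{1}$$

Indeed, $|M_c|\ge\ell$ if $|w|>1$. If $|w|\le1$, then either $t\notin[0,N]$, or the rescaled point lies in $\mathcal T$ and $\min I\le t\le\max I$. In both cases $|h_c(t)|\ge m$, and the first coordinate of $M_c$ differs from $h_c(t)$ by at most $1/\ell$.

*The artificial responses.* Fix a procedure and $n$. Let $\tau_k$ be the first coordinate of $X_k$. Define the weight of node $i$ at time $k$ by

$$s_i(k)=n^{-1}\sum_{j\le k}\chi_i(\tau_j).$$

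Write $s_i=s_i(n)$, so that $\sum s_i=1$. Let

$$\varphi(s)=\ell^{-1}\,\#\{r\in\{0,\dots,\ell-1\}:s\ge2^{-r}/\ell\}.$$

Initially the nodes $1,\dots,N-1$ are *live*. After $X_k$ is chosen, repeat the following operation as long as some live node $i$ has $\varphi(s_i(k))>0$. Retire $i$, together with all live nodes on whichever side of $i$ has fewer of them, taking the left side in a tie. Give the retired nodes the permanent sign $-$ if that side is the left, and $+$ if it is the right.

The live nodes always form a block, with negative signs to its left and positive signs to its right. Each operation is caused by a different node of weight at least $2^{1-\ell}/\ell$, so there are at most $\ell2^{\ell-1}$ operations. One plus the number of live nodes starts at $N$ and is at most halved by each. Hence at least $20d$ nodes remain live at the end.

Put $c_0(k)=-\ell$ and $c_N(k)=\ell$. Put $c_i(k)=0$ at live nodes, and $c_i(k)=\pm\varphi(s_i(k))$, with the assigned sign, at retired nodes. Let $Q$ be the law under which

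$$Y_k=M_{c(k)}(X_k)+\xi_k.$$

Suppose that $|c_i(n)-c_i(k)|\ge r/\ell$ for an integer $r\ge1$. Then $r$ thresholds of $\varphi$ lie in $(s_i(k),s_i]$, so $s_i(k)\le2^{1-r}s_i$. The times $k$ with this property therefore contribute at most $2^{1-r}s_i$ to the weight of node $i$. Consequently,

$$n^{-1}\sum_i\sum_k\chi_i(\tau_k)\{c_i(n)-c_i(k)\}^2\le\ell^{-2}\sum_is_i\sum_{r\ge1}(2r-1)2^{1-r}=6/\ell^2 .$$

For any $c$, the difference $M_c-M_{c(k)}$ has first coordinate $\sum_i\{c_i-c_i(k)\}\chi_i$ and other coordinates zero. Jensen's and Minkowski's inequalities now give

$$\Big\{n^{-1}\sum_k|M_c(X_k)-M_{c(k)}(X_k)|^2\Big\}^{1/2}\le\frac3\ell+R(c),\qquad R(c)^2=\sum_is_i\{c_i-c_i(n)\}^2. \tag{2}$$

*Two ways to choose a genuine model.* For a block $I$, let $s(I)=\sum_{i\in I}s_i$. Let $s^-(I)$ be the same sum restricted to nodes with $s_i<1/\ell$. In both constructions below, $c_0=-\ell$ and $c_N=\ell$, and we specify the remaining entries.

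First, suppose that two adjacent *live* nodes lie outside $I$. Put the sign change between them. Take $|c_i|=1$ on $I$ and $|c_i|=\max\{|c_i(n)|,1/\ell\}$ off $I$. No assigned sign is reversed. Nodes of $I$ with $s_i\ge1/\ell$ are unchanged, because $\varphi(s_i)=1$ for them. So (1) holds with $m=1$ for every $H$ covered by $I$, and

$$R(c)^2\le s^-(I)+\ell^{-2}. \tag{3}$$

Second, suppose only that two adjacent nodes lie outside $I$. Put the sign change between them. Take $|c_i|=\ell$ on $I$ and $|c_i|=1$ off $I$. Then (1) holds with $m=\ell$ for every $H$ covered by $I$, and

$$R(c)^2\le(\ell+1)^2s(I)+4. \tag{4}$$

*Conclusion.* Let $\rho=1/(d+1)+9/\ell$. Apply Lemma 5.5 to the point $q$ obtained from $\tilde\theta_n$ by dividing coordinates $2,\dots,d$ by $\delta$.

In case (a), the block $I$ has at most nine nodes. The first construction is therefore available, and $s^-(I)\le9/\ell\le\rho$.

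In case (b), exactly $4d$ nodes belong to two of the blocks $I_j$, and every other node belongs to one. Among the $20d$ or more live nodes there are two adjacent unshared ones. They lie in a single block $I_{j^*}$, so the first construction is available for every $j\ne j^*$. The second is available for $I_{j^*}$, because any other block $I_j$ contains the unshared nodes $k_j+3$ and $k_j+4$. Moreover,

$$s(I_{j^*})+\sum_{j\ne j^*}s^-(I_j)\le1+4d/\ell,$$

since a node is counted twice only if it is shared and has weight below $1/\ell$. One of the $d+1$ terms on the left is thus at most $\rho$.

In each case, (3) or (4) gives $R(c)\le m(\rho^{1/2}+3/\ell)$. By (2), for every outcome there is a triple $(c,H,m)$ that satisfies (1) and for which

$$\tilde\theta_n\in H^*,\qquad\sum_k|M_c(X_k)-M_{c(k)}(X_k)|^2\le nm^2(\rho^{1/2}+6/\ell)^2. \tag{5}$$

The set of possible triples is finite and does not depend on $n$. For one of them, the event (5) has $Q$-probability bounded away from zero along infinitely many $n$. Let $F\in\mathcal C$ be its model. By (1), $\theta_c\notin H^*$ and $J(H^*)\ge m^2(1-1/\ell)^2/2$. Lemma 5.4 yields

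$$e(F,H^*)\le\frac{(\rho^{1/2}+6/\ell)^2}{(1-1/\ell)^2}.$$

The right side tends to $1/(d+1)$ as $\ell\to\infty$. □

**5.7 Proof of Theorem 3.5:** (i) Let $e_*=\inf_\theta e_0(F^\theta)$. If $e_*=0$, then $e(\mathcal M)=0$. Otherwise the procedure is consistent at every line, and $e_*\le1$ by 2.5. It suffices to show that $e(\mathcal M)\le1-p$ for each $0<p<e_*$.

For each $\theta$ there is an integer $j$ such that $e(F^\theta,(-\infty,x])>p$ whenever $\theta-1/j<x<\theta$. One value of $j$ serves for uncountably many $\theta$, and therefore for a strictly decreasing convergent sequence of them. Translate so that its limit is 0.

Fix $\ell\ge2$. Choose $\ell$ terms $\delta<1/j$ of the sequence for which the intervals $A_\delta=[\delta/(2\ell),4\ell\delta]$ are disjoint. For one of them, $E_{F^0}\nu_n(A_\delta)\le1/\ell$ along infinitely many $n$. Fix this $\delta$ and consider only these $n$.

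Let $p'=p(1-1/\ell)^2$. Under $Q$, let the responses come from $F^0$ for the first $[p'n]$ steps and from $F^\delta$ afterwards. Relative to $F^\delta$, we have $\sum\Delta_k^2\le np'\delta^2$. If $Q(\tilde\theta_n\le\delta/\ell)\ge1/4$ infinitely often, Lemma 5.4 would give $e(F^\delta,(-\infty,\delta/\ell])\le p$, a contradiction. Hence $Q(\tilde\theta_n\ge\delta/\ell)\ge3/4$ for large $n$.

By Markov's inequality, with $Q$-probability at least $1/2$, at most $2n/\ell$ of the first $[p'n]$ design points lie in $A_\delta$. Let $E$ be the intersection of these two events, so that $Q(E)\ge1/4$.

Choose a smooth $b$ supported in $A_\delta$, with $0\le b\le\ell\delta$, $b(\delta/\ell)=\ell\delta$, and $\dot b\ge-1/2$. Then $M(x)=x+b(x)$ and $\sigma=1$ define a monotone model with root 0 and $J([\delta/\ell,\infty))\ge\ell^2\delta^2/2$. Relative to this model, on $E$,

$$\sum_k\Delta_k^2\le(2n/\ell)\,\ell^2\delta^2+\{(1-p')n+1\}(\ell+1)^2\delta^2 .$$

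Lemma 5.4 gives $e(\mathcal M)\le2/\ell+(1-p')(1+1/\ell)^2$. Let $\ell\to\infty$.

(ii) Take $\theta=0$ and $H=[c,\infty)$; left half-lines are treated in the same way. If $T_n^\kappa\ge c$, then $q_n(u)\ge c$ for all $u\ge1-\kappa$. So $\nu_n(H)\ge\kappa$, and (3.1.2) gives $e(F,H)\ge\kappa$.

Now let $0<\beta'<\beta$. By the hypothesis on $J$ and (2.3.1), there is an $r>0$ such that

$$V(x)=\beta'\min(x^+,r)^2\le J(x)\quad\text{for all }x.$$

Let $c>0$ be so small that $(1-\kappa)c^2\le\kappa r^2$, and suppose that $T_n^\kappa\ge c$. If $q_n(1-\kappa)\ge r$, then $\int V\,d\nu_n\ge\kappa\beta'r^2$. Otherwise, Jensen's inequality on $[\kappa,1-\kappa]$ and the bound $q_n\ge c$ on $[1-\kappa,1]$ give

$$\int V\,d\nu_n\ge(1-2\kappa)\beta'c^2+\kappa\beta'c^2 .$$

In both cases $\int V\,d\nu_n\ge(1-\kappa)\beta'c^2$. By (3.1.1), the event $T_n^\kappa\ge c$ has exponent at least $(1-\kappa)\beta'c^2$. Since $J(H)\le J(c)\sim\beta c^2$, letting $c\downarrow0$ and then $\beta'\uparrow\beta$ gives $e_0(F)\ge1-\kappa$. □

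## 6. DISCUSSION AND SUMMARY

On the scale of the central limit theorem, observing a regression function one point at a time costs nothing. On the scale of large deviations, it costs a factor of exactly $d+1$ in sample size in the worst case. One slowly convergent RM process, guarded where necessary, is optimal on both scales.

Theorem 3.1 explains the constant. Keeping the process in a bad region for a fraction $\rho$ of the time costs the fraction $\rho$ of the full exponent. An estimator is therefore protected to the extent that many design points must be moved in order to move it. A small fraction of them can move the mean, while moving a centerpoint into a half-space takes the fraction $1/(d+1)$. One might hope to do better by sampling repeatedly at a candidate root to confirm it. Theorem 3.3 shows that no such scheme improves the guarantee.

The results have several limits. For $d\ge2$, the functions $f_c$ in 5.6 satisfy the stability condition 2.1 but are not convex. For strongly convex $f$, Theorem 3.2 and Theorem 3.5 (extended by $M_j(x)=x_j$ for $j>1$) place the best efficiency between $1/(d+1)$ and $1/2$, and its value is left open. The converse also concerns half-spaces. I do not claim that (3.2.1) is sharp if only Euclidean distance matters.

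Finally, the results are asymptotic, and the least favorable models are badly conditioned. Centerpoints and corrective steps may be costly to compute when $d$ is large. For $d=1$ neither computational difficulty arises, since the optimal procedures are the ordinary RM process followed by a trimmed mean.

## REFERENCES

Bahadur, R.R. (1960). *On the asymptotic efficiency of tests and estimates.* **Sankhyā** 22, 229–252.

Bajović, D., Jakovetić, D. and Kar, S. (2022). *Large deviations rates for stochastic gradient descent with strongly convex functions.* arXiv:2211.00969.

Berger, E. (1978). Diplomarbeit, Georg-August-Universität, Göttingen; as reported in Ruppert (1988).

Bukh, B., Matoušek, J. and Nivasch, G. (2011). *Lower bounds for weak epsilon-nets and stair-convexity.* **Israel Journal of Mathematics** 182, 199–228.

Carpentier, A. and Locatelli, A. (2016). *Tight (lower) bounds for the fixed budget best arm identification bandit problem.* **Conference on Learning Theory.**

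Cheshire, J., Ménard, P. and Carpentier, A. (2021). *Problem dependent view on structured thresholding bandit problems.* **International Conference on Machine Learning**; arXiv:2106.10166.

Chung, K.L. (1954). *On a stochastic approximation method.* **Annals of Mathematical Statistics** 25, 463–483.

Degenne, R. (2023). *On the existence of a complexity in fixed budget bandit identification.* **Conference on Learning Theory.**

Donsker, M.D. and Varadhan, S.R.S. (1975). *Asymptotic evaluation of certain Markov process expectations for large time, I.* **Communications on Pure and Applied Mathematics** 28, 1–47.

Gong, X.-Y. and Sellke, M. (2023). *Asymptotically optimal pure exploration for infinite-armed bandits.* arXiv:2306.01995.

Kim, S., Ahn, D. and Min, S. (2025). *On the optimality of tracking Fisher information in adaptive testing with stochastic binary responses.* arXiv:2510.07862.

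Komlós, J. and Révész, P. (1972). *On the rate of convergence of the Robbins–Monro method.* **Z. Wahrscheinlichkeitstheorie verw. Gebiete** 25, 39–47.

Nemirovsky, A.S. and Yudin, D.B. (1983). **Problem Complexity and Method Efficiency in Optimization.** Wiley: New York.

Polyak, B.T. (1990). *New method of stochastic approximation type.* **Automation and Remote Control** 51, 937–946.

Polyak, B.T. and Juditsky, A.B. (1992). *Acceleration of stochastic approximation by averaging.* **SIAM Journal on Control and Optimization** 30, 838–855.

Rado, R. (1946). *A theorem on general measure.* **Journal of the London Mathematical Society** 21, 291–300.

Robbins, H. and Monro, S. (1951). *A stochastic approximation method.* **Annals of Mathematical Statistics** 22, 400–407.

Robbins, H. and Siegmund, D. (1971). *A convergence theorem for non-negative almost supermartingales and some applications.* In **Optimizing Methods in Statistics** (J.S. Rustagi, ed.). Academic Press: New York, 233–257.

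Ruppert, D. (1988). *Efficient estimators from a slowly convergent Robbins–Monro process.* **Technical Report** 781, School of Operations Research and Industrial Engineering, Cornell University.

Sacks, J. (1958). *Asymptotic distribution of stochastic approximation procedures.* **Annals of Mathematical Statistics** 29, 373–405.

Tukey, J.W. (1975). *Mathematics and the picturing of data.* **Proceedings of the International Congress of Mathematicians, Vancouver** 2, 523–531.

van Parys, B.P.G. (2026). *A stochastic subgradient method with optimal failure exponent.* arXiv:2609.37425.

Vovk, V., Takemura, A. and Shafer, G. (2005). *Defensive forecasting.* **Tenth International Workshop on Artificial Intelligence and Statistics.**

Woodroofe, M. (1972). *Normal approximation and large deviations for the Robbins–Monro process.* **Z. Wahrscheinlichkeitstheorie verw. Gebiete** 21, 329–338.
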